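# On the design adaptivity of penalized splines

Claude

*Autonomous unpublished manuscript*

## Summary

Penalized splines with the usual difference penalties can fail to be design-adaptive. We show that, when performance is measured by pointwise minimax risk, penalized least squares itself is not at fault. The model is Gaussian regression on the unit cube with known variances, and the regression function lies in a given Hölder ball. For every dimension, smoothness and design, there is a quadratic penalty for which the penalized spline is within a constant factor of the minimax risk at all points simultaneously. Its posterior variance is also within a constant factor of that risk. The constant depends only on the dimension, the smoothness and the degree of the spline. Any degree may be used if the number of knots exceeds an explicit bound. The penalty depends on the design and need not be banded. If the dimension and the smoothness both exceed one, dependence on the design is unavoidable, and thin-plate splines lose an unbounded factor on some designs whatever the value of their smoothing parameter. For dimension and smoothness two, local linear regression with nonnegative kernel weights also loses an unbounded factor.

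*Some key words:* Admissibility; B-spline; Equivalent bandwidth; Gaussian prior; Irregular design; Minimax risk; Symmetric smoother; Whitney extension.

## 1. Introduction

Consider observations $y_t=f(x_t)+\epsilon_t$, $t=1,\ldots,n$, where the $x_t$ are fixed points of $[0,1]^d$ and the $\epsilon_t$ are independent $N(0,\sigma_t^2)$ variables with known positive variances. By the design we mean the list of pairs $(x_t,\sigma_t)$. Nothing is assumed about it: the points may be repeated, form clusters, leave gaps or lie close to a curve. We ask whether a penalized spline can be, at every point, about as accurate as the design permits.

Let $B(x)=\{B_1(x),\ldots,B_q(x)\}'$ be the tensor-product B-spline basis of degree $p$ with $K$ equal knot intervals on each axis, so that $q=(K+p)^d$. Given a penalty matrix $\Omega$, the penalized spline is $\hat f(x)=B(x)'\hat b$, where $\hat b$ minimizes

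$$\sum_{t=1}^n\sigma_t^{-2}\{y_t-B(x_t)'b\}^2+b'\Omega b. \tag{1}$$

The P-splines of Eilers & Marx (1996) arise when the penalty is a multiple of a sum of squared differences. Let $X$ have rows $B(x_t)'$, let $V=\mathrm{diag}(\sigma_t^{-2})$ and let $Y=(y_1,\ldots,y_n)'$. Then $\hat b=\Gamma X'VY$, where

$$\Gamma=(X'VX+\Omega)^{-1}. \tag{2}$$

If $\Omega$ is positive definite, $\hat f(x)$ and $v(x)=B(x)'\Gamma B(x)$ are the posterior mean and variance under the prior $b\sim N(0,\Omega^{-1})$.

Write $\beta=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$. Distances in $\mathbb R^d$ are measured in the maximum norm. For $f$ on $\mathbb R^d$, let $\|f\|$ be the largest of the suprema of $|\partial^\gamma f|$, $|\gamma|\le k$, and of the $\alpha$-Hölder constants of $\partial^\gamma f$, $|\gamma|=k$. Put $\mathcal F=\{f:\|f\|\le L\}$. The minimax risk at $x$, and the inefficiency of an estimator $\hat f$, are

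$$R(x)=\inf_{\tilde f}\sup_{f\in\mathcal F}E\{\tilde f(x)-f(x)\}^2,\qquad 
\mathcal I(\hat f)=\sup_{x\in[0,1]^d}\ \sup_{f\in\mathcal F}\frac{E\{\hat f(x)-f(x)\}^2}{R(x)}, \tag{3}$$

the infimum being over all estimators. We call a method *uniformly design-adaptive* if its inefficiency is bounded over all designs of all sizes.

Fan (1992) defined design adaptivity through the asymptotic bias, and supported the definition by calculations of minimax efficiency. Our criterion is a finite-sample version of that comparison. It ignores constant factors, but it covers all designs and all points, including the boundary. In the univariate cases that they studied, Li & Ruppert (2008) found that P-splines lack Fan's property: the bias can involve the design density, and is of larger order at the boundary. They left open what happens with other knots and penalties.

There is a reason to suspect that every penalty fails somewhere. With equal variances, the smoother matrix of (1) is symmetric and has eigenvalues in $[0,1]$. An isolated point must borrow from a neighbouring cluster, and symmetry then forces the cluster to borrow from the isolated point. Local polynomial estimators face no such constraint.

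Our main result, Theorem 1, is that this constraint costs only a constant factor. For every $d$, $\beta$, $p$, $L$ and design, and for $K$ above an explicit bound, some $\Omega$ gives $\mathcal I(\hat f)\le C(d,\beta,p)$. The same $\Omega$ makes $v(x)$ comparable to $R(x)$ everywhere. Theorem 2 shows that, for $d\ge2$ and $\beta>1$, the penalty must depend on the design, and that rescaling a fixed roughness penalty is not enough. Theorem 3 shows that local linear regression is not uniformly design-adaptive when $d=\beta=2$. Under criterion (3), the usual comparison between the two methods is then reversed.

The theory of penalized splines has been developed by Claeskens et al. (2009), Wang et al. (2011), Xiao et al. (2012) and Xiao (2019), for regular designs. Oehlert (1992) changed the penalty to reduce boundary bias. Yoo & Ghosal (2016) and Yang et al. (2017) obtained pointwise results for Gaussian priors, also for regular designs. For irregular univariate designs, Gaïffas (2005) found pointwise rates under regular variation of the design density, and Schmidt-Hieber & Zamolodtchikov (2024) analysed least squares over Lipschitz functions under a doubling condition.

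Two classical results do hold for all designs. Donoho (1994) showed that, at each $x$ separately, some linear estimator is nearly minimax over a symmetric convex class, but these estimators need not combine into a symmetric smoother. Over a ball in a Hilbert space they do, and the result is penalized least squares (Li, 1982). We know of no earlier result of that kind for Hölder balls and arbitrary designs.

## 2. Design-dependent penalties

### 2·1. Overview

Dividing the responses by $L$, we take $L=1$ except in the statements of theorems. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $(d,\beta,p)$, and $a\asymp b$ if also $b\lesssim a$.

Represent the design by the measure $\mu=\sum_t\sigma_t^{-2}\delta_{x_t}$, and let $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ be the inner product and norm of $L^2(\mu)$. Define

$$\|f\|_*^2=\|f\|^2+\|f\|_\mu^2,\qquad \omega(x)=\omega_\mu(x)=\sup\{|f(x)|:\|f\|_*\le1\}. \tag{4}$$

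This is a version of the modulus of continuity in Donoho (1994). With $N=1+\mu([0,1]^d)$, we have

$$R(x)\gtrsim\omega(x)^2,\qquad N^{-1/2}\le\omega(x)\le1,\qquad \mu\{x\}\,\omega(x)^2\le1. \tag{5}$$

The first inequality is the two-point bound: if $\|f\|_*\le1$, then $\pm f\in\mathcal F$ and the corresponding distributions have Kullback–Leibler divergence at most 2. The lower bound on $\omega$ comes from a constant function, and the other bounds are immediate.

It therefore suffices to achieve bias and standard deviation of order $\omega(x)$. We first construct a smoother that has the right bias and a nested structure, but is not symmetric. We then make it symmetric, and finally pass to B-splines by binning.

### 2·2. Equivalent bandwidths

For a regular design, a spline smoother has one equivalent bandwidth at each point (Silverman, 1984). For a general design we use several, because different combinations of derivatives are learned at different distances.

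Let $\mathcal P$ be the space of polynomials of total degree at most $k$, let $D$ be its dimension, and let $J_xf\in\mathcal P$ be the Taylor polynomial of $f$ at $x$. Apply John's ellipsoid theorem to the norm $P\mapsto\inf\{\|f\|_*:J_xf=P\}$, and lift an orthonormal basis. This gives a Euclidean norm $\|\cdot\|_x$ on $\mathcal P$ and a linear map $\Lambda_x$ from $\mathcal P$ to functions, with

$$\|J_xf\|_x\le\|f\|_*,\qquad J_x\Lambda_xP=P,\qquad\|\Lambda_xP\|_*\lesssim\|P\|_x. \tag{6}$$

A second Euclidean norm is $|P|_{x,\delta}=[\sum_{|\gamma|\le k}\{\delta^{|\gamma|-\beta}\partial^\gamma P(x)\}^2]^{1/2}$. It satisfies

$$(\delta/\delta')^\alpha|P|_{x,\delta}\le|P|_{x,\delta'}\le(\delta/\delta')^\beta|P|_{x,\delta}\qquad(0<\delta'\le\delta). \tag{7}$$

The singular values of the second norm relative to the first are

$$s_j(x,\delta)=\max_{\dim U=j}\ \min_{0\ne P\in U}|P|_{x,\delta}/\|P\|_x\qquad(j=1,\ldots,D).$$

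They inherit the inequalities (7). Hence $s_j\{x,h_j(x)\}=1$ has a unique solution, and we call $h_1(x)\ge\cdots\ge h_D(x)$ the equivalent bandwidths at $x$.

*Example 1.* Let $d=\beta=2$, and take $n$ equally spaced points with unit variances on a horizontal line across the square. For $x$ on the line, $\|P\|_x\asymp n^{2/5}|P(x)|+n^{1/5}|\partial_1P|+|\partial_2P|$. Thus $h_2\asymp h_3\asymp n^{-1/5}$, while $h_1\asymp1$ because the data say nothing about the vertical slope.

Let $\mathcal X$ be the support of $\mu$, and put $\nu=\omega^2\mu$. By (5), each point has $\nu$-mass at most 1. We write operators on $L^2(\nu)$ as $TF(x)=\int T(x,z)F(z)\,d\nu(z)$, denote adjoints by primes, and set $(u\otimes w)F=u\langle w,F\rangle_\nu$. An operator

$$W=\sum_{j=1}^m\sum_{Q\in\mathcal Q_j}(1_Qu_j)\otimes w_{jQ} \tag{8}$$

will be called *nested* if it satisfies the following conditions.

(a) We have $m\lesssim1$, each $\mathcal Q_j$ is a partition of $\mathcal X$, and $\mathcal Q_{j+1}$ refines or equals $\mathcal Q_j$.

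(b) We have $|u_j|\lesssim1$.

(c) For each $j$ there are functions $\psi$ with disjoint supports, $|\psi|\lesssim1$ and $\|\psi\|_\nu\lesssim1$, such that every nonzero $w_{jQ}$ is a multiple $c_Q\psi$ of one of them. The numbers $|c_Q|$ belonging to any one $\psi$ have sum $\lesssim1$.

**Proposition 1.** *For every design there is a nested operator $W$ such that $\|F-WF\|_\infty\lesssim\|f\|$ whenever $F=f/\omega$ on $\mathcal X$.*

The cells of the partitions are dyadic cubes whose sides are comparable to the equivalent bandwidths. A design may involve any number of length scales, but $m=D^2$ partitions always suffice.

### 2·3. Making a smoother symmetric

A natural symmetric version of $W$ is $I-(I-W)'(I-W)$. Its bias involves the inner products of $F-WF$ with the functions $1_Qu_j$, and these can be as large as $\nu(Q)$, which is unbounded. Its eigenvalues can also be negative. We deal with the first problem by enlarging the smoother until it reproduces each $1_Qu_j$ up to an error bounded in $L^1(\nu)$. A further damping step deals with the second.

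**Proposition 2.** *If $W$ is nested, there is a self-adjoint, positive-definite operator $S\le I$ on $L^2(\nu)$ such that*

(i) *$\|F-SF\|_\infty\lesssim\|F-WF\|_\infty$ for every $F$;*

(ii) *$S(x,x)\lesssim1$ for every $x\in\mathcal X$;*

(iii) *$\sum_{x,z}a_xa_zS(x,z)\ge\frac13\sum_xa_x^2$ whenever all $a_x\ge0$.*

### 2·4. Estimation at all points

The kernel $\omega(x)S(x,z)\omega(z)$, computed for a binned version of the design, will be the matrix $\Gamma$ in (2). The inequality $S\le I$ ensures that it comes from a positive penalty.

**Theorem 1.** *Let $d\ge1$, $\beta>0$ and $p\ge0$. There is a constant $C=C(d,\beta,p)$ with the following property. For every design, every $L>0$ and every $K$ satisfying*

$$K^{2\min(\beta,1)}\ge N=1+L^2\sum_{t=1}^n\sigma_t^{-2}, \tag{9}$$

*there is a positive-definite matrix $\Omega$, not depending on $Y$, such that, for all $x\in[0,1]^d$,*

$$\sup_{f\in\mathcal F}\{E\hat f(x)-f(x)\}^2\le Cv(x),\qquad \mathrm{var}\{\hat f(x)\}\le v(x),\qquad v(x)\le CR(x). \tag{10}$$

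*In particular, $\mathcal I(\hat f)\le C(C+1)$ and $R(x)\le(C+1)v(x)$.*

All proofs are in the Appendix. The proof of Theorem 1 also recovers Donoho's relation $R(x)\asymp\omega(x)^2$. The first two inequalities in (10) need only uncorrelated errors with mean zero and the stated variances. For $\beta\ge1$, fixed $L$ and unit variances, condition (9) asks for a number of knots per axis of order $n^{1/2}$, wherever the observations lie.

### 2·5. Confidence intervals

The posterior standard deviation in Theorem 1 controls the bias as well as the noise. Bayesian intervals therefore become valid after widening by a factor that does not depend on the design.

**Corollary 1.** *In the setting of Theorem 1, let $0<a<1/2$ and let $z_{a/2}$ be the upper $a/2$ quantile of $N(0,1)$. For every $x\in[0,1]^d$ and $f\in\mathcal F$, the interval*

$$\hat f(x)\pm(C^{1/2}+z_{a/2})\,v(x)^{1/2}$$

*covers $f(x)$ with probability at least $1-a$. Any interval with this coverage over $\mathcal F$ has expected length at least $c\,v(x)^{1/2}$ at $f=0$, where $c=c(a,d,\beta,p)>0$.*

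## 3. Fixed penalties

In practice the form of the penalty is chosen first and only its size is tuned. One minimizes

$$\sum_{t=1}^n\sigma_t^{-2}\{y_t-g(x_t)\}^2+\lambda\mathcal J(g) \tag{11}$$

over a linear space $\mathcal H$ of functions on $[0,1]^d$, where $\mathcal J$ is a nonnegative quadratic form. We call $\mathcal J$ a *roughness penalty* if $\mathcal H$ contains all infinitely differentiable functions and, for some finite set $\mathcal X_0$, is a reproducing kernel Hilbert space with squared norm $\mathcal J(g)+\sum_{x\in\mathcal X_0}g(x)^2$. Thin-plate splines of any order greater than $d/2$, tensor-product smoothing splines and Matérn priors are examples.

**Theorem 2.** *Let $d\ge2$ and $\beta>1$, and fix $L>0$ and $C>0$.*

(i) *Fix $p$. If $K$ is large enough, then for every positive-definite $\Omega$ there is a design satisfying (9) on which the penalized spline has $\mathcal I(\hat f)>C$.*

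(ii) *For every roughness penalty there is a design, containing the points of $\mathcal X_0$, on which the minimizer of (11) has inefficiency greater than $C$ for every nonrandom $\lambda>0$.*

The obstruction comes from points that zigzag about a line. A fixed Gaussian prior with the right local variances treats the zigzags as many separate measurements of the slope across the line, and averages them. However, one function in $\mathcal F$ can follow all the zigzags at once, so the averaging gains nothing in the worst case.

## 4. Local linear estimators

A local linear estimator at $x$ fits an affine function by weighted least squares and evaluates it at $x$. We allow any nonrandom, nonnegative weights for which the fit is unique. This includes every nonnegative kernel and every bandwidth matrix, even if they are chosen with knowledge of $x$ and of the design.

**Theorem 3.** *Let $d=\beta=2$, $L=1$ and $0<\delta\le1/10$. Take one observation with standard deviation $\delta^6$ at each of*

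$$z_0=(0,0),\qquad z_\pm=(\delta\pm\delta^3,\delta^2),\qquad z_1=(\delta,\delta^2+\delta^5).$$

*At $x=(0,\delta^2)$ we have $R(x)\lesssim\delta^6$, whereas every local linear estimator has maximum mean squared error $\gtrsim\delta^4$ over $\mathcal F$.*

There is no conflict with Fan (1992), whose design density is fixed as $n\to\infty$. By Theorem 1, a penalized spline attains the order $\delta^6$ here.

## 5. Concluding remarks

### 5·1. The number of knots

Some condition like (9) is needed. Place $p+2$ points, with spacing $\{(p+3)K\}^{-1}$, on a line parallel to an axis inside one knot cell, and give each the precision $(N-1)/(p+2)$. At these points $R(x)\le(p+2)/(N-1)$. The $(p+1)$th difference of any spline over them is zero, but for some $f\in\mathcal F$ it is of order $K^{-\min(\beta,p+1)}$. Bounded inefficiency therefore requires $K^{2\min(\beta,p+1)}\gtrsim N-1$. Thus (9) is sharp up to a constant if $p=0$ or $\beta\le1$. We have not determined the smallest sufficient $K$ in the other cases.

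### 5·2. Comparisons with other smoothers

With equal variances, a linear estimator of an unrestricted normal mean vector is inadmissible unless its matrix is symmetric (Cohen, 1966). The link between symmetric smoothers and quadratic penalties is described by Buja et al. (1989). Cohen's symmetrization is built from $(I-W)'(I-W)$ and controls the total squared bias, but not the bias at each point. Huang & Chen (2008) studied a symmetric version of local polynomial regression under a regular design. The fitted values in Theorem 1 are unique Bayes estimates for a proper prior, and hence admissible. Admissibility is therefore compatible with uniform design adaptivity.

Several ideas in the proof of Proposition 1 come from Whitney extension theory. Convex sets of Taylor polynomials and their cube decompositions are central to Fefferman (2005), and Carruth et al. (2020) compare such sets with rescaled Euclidean balls. Borrowing information from a nearby small cube follows the keystone cubes of Fefferman et al. (2014). The sorting of a vector into blocks in Proposition 2 is familiar from Candès et al. (2006). We use no theorem from these papers.

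### 5·3. Choice of penalty

The inefficiency is a convex function of $\Gamma$, and nonnegativity of $\Omega$ is the convex constraint $V^{1/2}X\Gamma X'V^{1/2}\le I$. Choosing a penalty to minimize the inefficiency is thus a convex problem, and Theorem 1 bounds its value for all designs.

Our penalty depends on $\beta$, $L$ and the variances, and it is not a difference penalty. We do not know whether a banded, design-dependent penalty always suffices. The constants in the proof are large, and we have not tried to optimize them. Theorem 2 makes no assertion for $d=1$ or $\beta\le1$.

## Appendix

### Technical details

Fix a smooth function $0\le\theta\le1$ that equals 1 near the origin and has support in $\{|z|<1\}$. Put $\theta_{x,\delta}(z)=\theta\{(z-x)/\delta\}$. Taylor's theorem gives

$$|P|_{z,\delta}\lesssim|P|_{x,\delta},\qquad|J_xf-J_zf|_{x,\delta}\lesssim\|f\|\qquad(|x-z|\le\delta). \tag{A1}$$

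We also have, for all $\delta>0$,

$$\|\theta_{x,\delta}f\|\lesssim\|f\|+|J_xf|_{x,\delta}. \tag{A2}$$

For $\delta\le1$ this follows from Leibniz's rule, since $|\partial^\gamma f|\lesssim\delta^{\beta-|\gamma|}(\|f\|+|J_xf|_{x,\delta})$ within distance $\delta$ of $x$. For $\delta>1$ the derivatives of $\theta_{x,\delta}$ are uniformly bounded.

By (6), $|P|_{x,1}\lesssim\|P\|_x\le\|\theta_{x,1}P\|_*\lesssim N^{1/2}|P|_{x,1}$. Hence $h_1\lesssim1$ and $\inf_xh_D(x)>0$.

**Proposition A1.** *There is a constant $c_0\in(0,1)$ such that $|z-x|\le c_0h_j(x)$ implies $h_j(z)\ge c_0h_j(x)$. Consequently $h_j(x)\le c_0^{-1}\max\{h_j(z),|x-z|\}$ for all $x$ and $z$.*

*Proof.* Put $\delta=c_0h_j(x)$. By (7), $|P|_{x,\delta}\ge c_0^{-\alpha}\|P\|_x$ on some $j$-dimensional subspace $U$. Let $\tilde P=J_z\Lambda_xP$. By (6) and (A1),

$$\|\tilde P\|_z\lesssim\|P\|_x,\qquad|P|_{x,\delta}\lesssim|\tilde P|_{z,\delta}+\|P\|_x,$$

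with constants independent of $c_0$. If $c_0$ is small, then $|\tilde P|_{z,\delta}\ge\max(\|\tilde P\|_z,\|P\|_x)$ on $U$. The map $P\mapsto\tilde P$ is therefore injective on $U$, and $s_j(z,\delta)\ge1$. □

Define the seminorms

$$\rho_{x,\delta}(f)=\min_{P\in\mathcal P}\{\|P\|_x+|J_xf-P|_{x,\delta}\},\qquad r_j(x,f)=\rho_{x,h_j(x)}(f),$$

with the conventions $h_0=\infty$ and $r_0=0$. They satisfy

$$\rho_{x,\delta'}(f)\le\max(1,\delta/\delta')^\beta\rho_{x,\delta}(f),\qquad\rho_{z,\delta}(f)\lesssim\rho_{x,\delta}(f)+\|f\|\quad(|x-z|\le\delta). \tag{A3}$$

The first inequality follows from (7). For the second, take the minimizing $P$ at $x$, use $J_z\Lambda_xP$ at $z$, and apply (A1) to $f-\Lambda_xP$.

Diagonalize $\|\cdot\|_x$ and $|\cdot|_{x,h_j(x)}$ simultaneously. Let $U_j(x)$ be the span of the basis vectors with the $j$ largest singular values, and put $U_0=\{0\}$. The coordinate projection $\pi$ on to $U_j(x)$ satisfies $\|\pi P\|_x\le\min\{\|P\|_x,|P|_{x,h_j(x)}\}$. Hence $\|P\|_x\le r_j(x,P)$ on $U_j(x)$, and the triangle inequality gives

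$$\|P\|_x\le r_j(x,f)+|J_xf-P|_{x,\delta}\qquad\{P\in U_j(x),\ \delta\le h_j(x)\}. \tag{A4}$$

**Proposition A2.** *There is a constant $a\ge1$ with the following property. Let $1\le j\le D$, suppose that $\delta=ah_j(z)\le h_{j-1}(z)$, and put*

$$\tau_z(f)=\min_{P\in U_{j-1}(z)}|J_zf-P|_{z,\delta}.$$

*There are functions $\phi_{z1},\ldots,\phi_{zD}$, vanishing outside $I_z=\{x:|x-z|<\delta\}$, such that $|\phi_{zi}|\lesssim\omega$, $\|\phi_{zi}\|_\mu\lesssim1$ and, whenever $\|f\|<\infty$,*

$$\tau_z(f)\lesssim\|f\|+r_{j-1}(z,f)+\max_i|\langle\phi_{zi},f\rangle_\mu|. \tag{A5}$$

*Proof.* Write $\vartheta=\theta_{z,\delta}$, $U=U_{j-1}(z)$ and $A(f)=\|f\|+r_{j-1}(z,f)$. Decompose $J_zf=P_1+P_2$, where $P_1\in U$ and $P_2$ is orthogonal to $U$ for $|\cdot|_{z,\delta}$. Then $\tau_z(f)=|P_2|_{z,\delta}$. By (A4), (6) and (A2),

$$\|\Lambda_zP_1\|_*+\|\vartheta(f-\Lambda_zP_1)\|_*\lesssim A(f)+\|\vartheta f\|_\mu+\tau_z(f), \tag{A6}$$

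with a constant independent of $a$. We first show that, for large $a$,

$$\tau_z(f)\le A(f)+\|\vartheta f\|_\mu. \tag{A7}$$

If (A7) fails, then $P_2\ne0$. The function $\vartheta(f-\Lambda_zP_1)$ has Taylor polynomial $P_2$ at $z$, so (A6) gives $\|P_2\|_z\le C_1|P_2|_{z,\delta}$ with $C_1$ independent of $a$. Also $\|P\|_z\le|P|_{z,\delta}$ on $U$, by (A4) with $f=0$. By orthogonality, $\|P\|_z\le(1+C_1)|P|_{z,\delta}$ on the $j$-dimensional span of $U$ and $P_2$. Thus $s_j(z,\delta)\ge(1+C_1)^{-1}$. But $s_j(z,\delta)\le a^{-\alpha}$, so taking $a^\alpha=2+C_1$ proves (A7).

Let $\eta(f)$ be one of the $D$ coordinates of $P_2$ in a basis of $\mathcal P$ orthonormal for $|\cdot|_{z,\delta}$. Choose $g$ to minimize

$$A(g)^2+\int\vartheta g^2\,d\mu-2\eta(g).$$

By (A7) and $\vartheta^2\le\vartheta$, we have $\eta(g)^2\le2\{A(g)^2+\int\vartheta g^2d\mu\}$. Minimizing sequences are therefore bounded in $\|\cdot\|$, and a minimizer exists by the Arzelà–Ascoli theorem and lower semicontinuity. Comparison with the zero function gives $A(g)^2+\int\vartheta g^2d\mu\le8$.

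Now compare $g$ with $g+tf$, use $A(g+tf)\le A(g)+|t|A(f)$, and let $t\to0$ from both sides. With $\phi=\vartheta g$, this gives

$$|\eta(f)-\langle\phi,f\rangle_\mu|\le A(g)A(f)\le3A(f).$$

Doing this for each coordinate proves (A5), and $\|\phi\|_\mu^2\le8$. Finally apply (A6) and (A7) to $g$, with $P_1$ now the component of $J_zg$ in $U$. By the definition of $\omega$,

$$|\phi|\le|\Lambda_zP_1|+|\vartheta(g-\Lambda_zP_1)|\lesssim\omega.\qquad\square$$

*Proof of Proposition 1.* Assign the faces of dyadic cubes so that each generation partitions $[0,1]^d$ and the generations are nested. Let $\mathcal Q_j$ consist of the maximal dyadic cubes $Q$ whose side satisfies $\ell(Q)\le\inf_Qh_j$. These are finite partitions, and $\mathcal Q_{j+1}$ refines $\mathcal Q_j$. Moreover,

$$\ell(Q)\le h_j(x)\lesssim\ell(Q)\qquad(x\in Q\in\mathcal Q_j). \tag{A8}$$

For the unit cube, the upper bound follows from $h_1\lesssim1$. Otherwise the parent of $Q$ contains a point with $h_j<2\ell(Q)$, and Proposition A1 applies.

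Fix $j$. Call $Q\in\mathcal Q_j$ active if its centre $x_Q$ satisfies $ah_j(x_Q)\le h_{j-1}(x_Q)$. List the active centres in increasing order of $h_j$. Retain a centre $z$ if $I_z$ is disjoint from the corresponding sets of all centres already retained. Each active $Q$ then has a retained centre $z=z(Q)$ with

$$h_j(z)\le h_j(x_Q),\qquad|z-x_Q|\le2ah_j(x_Q).$$

Put $c_Q=\{h_j(z)/h_j(x_Q)\}^\alpha\le1$ and $\phi_{jQi}=c_Q\phi_{zi}$. For inactive $Q$ put $\phi_{jQi}=0$.

By (A8), a cube assigned to $z$ has $\ell(Q)\gtrsim h_j(z)$ and $|z-x_Q|\lesssim\ell(Q)$. There are boundedly many such cubes in each generation, so summing a geometric series gives

$$\sum_{Q:\,z(Q)=z}c_Q\lesssim1. \tag{A9}$$

We claim that, for $x\in Q\in\mathcal Q_j$,

$$r_j(x,f)\lesssim\|f\|+r_{j-1}(x,f)+\max_i|\langle\phi_{jQi},f\rangle_\mu|. \tag{A10}$$

Let $\delta=3ah_j(x_Q)\asymp h_j(x)$. If $c_0h_{j-1}(x)<\delta$, then $h_{j-1}(x)\lesssim h_j(x)$ and (A10) follows from (A3).

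Otherwise, Proposition A1 shows that $h_{j-1}\ge c_0h_{j-1}(x)\ge\delta$ at all points within distance $\delta$ of $x$; for $j=1$ this is trivial. Hence $Q$ is active, and $z=z(Q)$ is within distance $\delta$ of $x$. Take the polynomial attaining $\tau_z(f)$ and use (A4) and (7) to obtain

$$\rho_{z,\delta}(f)\le r_{j-1}(z,f)+2c_Q\tau_z(f).$$

By (A3), $r_j(x,f)\lesssim\rho_{z,\delta}(f)+\|f\|$. For $j>1$, (A3) at the scale $c_0h_{j-1}(x)$ also gives $r_{j-1}(z,f)\lesssim r_{j-1}(x,f)+\|f\|$. Together with (A5), these prove (A10).

Since $U_D(x)=\mathcal P$, (6) and (A4) give $|f(x)|\lesssim\omega(x)\|J_xf\|_x\le\omega(x)r_D(x,f)$. Let $Q_j(x)$ be the cell of $\mathcal Q_j$ containing $x$. Applying (A10) $D$ times yields

$$|f(x)|/\omega(x)\lesssim\|f\|+\max_{j,i}|\langle\phi_{jQ_j(x)i},f\rangle_\mu|.$$

Apply the Hahn–Banach theorem in the product of the Hölder space and $\mathbb R^{D^2}$. It gives numbers $|u_{ji}(x)|\lesssim1$, not depending on $f$, such that

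$$\Big|f(x)/\omega(x)-\sum_{j,i}u_{ji}(x)\langle\phi_{jQ_j(x)i},f\rangle_\mu\Big|\lesssim\|f\|.$$

Note that $\langle\phi,f\rangle_\mu=\langle\phi/\omega,F\rangle_\nu$ and $\|\phi/\omega\|_\nu=\|\phi\|_\mu$. Restrict to $\mathcal X$ and list the pairs $(j,i)$ lexicographically, so that each partition occurs $D$ times. This gives (8) with $m=D^2$. Condition (c) holds with $\psi=\phi_{zi}/\omega$, by (A9) and the disjointness of the retained $I_z$. □

*Proof of Proposition 2.* We use three definitions. An operator $T$ is *tame* if $|T(x,z)|\lesssim1$ and the rows and columns of its kernel have $L^1(\nu)$ norms $\lesssim1$. It is *dominated* if, for some tame nonnegative-definite $H$ and all $F_1,F_2$,

$$\langle TF_1,F_2\rangle_\nu^2\le\langle HF_1,F_1\rangle_\nu\langle HF_2,F_2\rangle_\nu.$$

A family $(v_i)$ is *thin* if $\sum_i|v_i|\lesssim1$ pointwise and each $\|v_i\|_{L^1(\nu)}\lesssim1$.

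Tame operators are bounded on $L^1$, $L^2$ and $L^\infty$. Each of the two classes of operators is closed under a bounded number of sums, products and adjoints. For sums of dominated operators, use $H_1+H_2$ and the Cauchy–Schwarz inequality. For products, use the bound $\|TF\|_\nu^2\le\|H\|\langle HF,F\rangle_\nu$, which also holds for $T'$. A tame nonnegative-definite operator dominates itself.

If $(v_i)$ and $(w_i)$ are thin, then $\sum v_i\otimes w_i$ is tame. By the Cauchy–Schwarz inequality, $\sum v_i\otimes w_i$ is dominated whenever $\sum v_i\otimes v_i$ and $\sum w_i\otimes w_i$ are bounded above by tame nonnegative-definite operators, and in particular when both families are thin.

Because points have mass at most 1, any list of points can be cut into consecutive *groups* of mass at most 2, all but the last having mass at least 1.

First, let $\mathcal Q$ be a partition and let $|u|\lesssim1$. In each cell $Q$, list the points where $u\ne0$ in decreasing order of $|u|$, and form groups $G_1,G_2,\ldots$. With $m_l=\max_{G_l}|u|$, define

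$$\Pi=\sum_{Q\in\mathcal Q}\ \sum_{l\ge2}\frac{1_{G_l}u}{m_l}\otimes\frac{m_l1_{G_{l-1}}}{u\,\nu(G_{l-1})}.$$

In each of the two families, the functions are bounded by 1 and have disjoint supports of mass at most 2. Thus $\Pi$ is tame and dominated. It is block diagonal for $\mathcal Q$, and $(I-\Pi)(1_Qu)=1_{G_1}u$, which has $L^1(\nu)$ norm $\lesssim1$.

Set $M_{m+1}=I$. For $j=m,\ldots,1$, construct $\Pi_j$ in this way from $\mathcal Q_j$ and $u=M_{j+1}u_j$, and put $M_j=(I-\Pi_j)M_{j+1}$. Let $M=M_1$. Then $I-M$ is tame and dominated. Since the partitions are nested, $M_{j+1}$ commutes with multiplication by $1_Q$ for $Q\in\mathcal Q_j$. Hence

$$v_{jQ}:=M(1_Qu_j)=(I-\Pi_1)\cdots(I-\Pi_j)(1_QM_{j+1}u_j)$$

has $L^1(\nu)$ norm $\lesssim1$. Tameness of $I-M$ gives $\sum_{j,Q}|v_{jQ}|\lesssim1$, so this family is thin.

Secondly, put

$$A=M(I-W)=M-\sum_{j,Q}v_{jQ}\otimes w_{jQ}.$$

Condition (c) gives $\sum_{j,Q}|w_{jQ}|\lesssim1$. Since the $v_{jQ}$ are bounded in $L^1(\nu)$,

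$$\|A'F\|_\infty\lesssim\|F\|_\infty. \tag{A11}$$

We show that $I-A$ is dominated. By (c), $\sum w_{jQ}\otimes w_{jQ}$ is at most a constant times $\sum_j\sum_\psi\psi\otimes\psi$. Group the support of each $\psi$ in decreasing order of $|\psi|$, with group maxima $m_l$. Then $m_1\lesssim1$ and $m_l^2\le\int_{G_{l-1}}\psi^2d\nu$ for $l\ge2$, so $\sum_lm_l^2\lesssim1$. With $\psi_l=1_{G_l}\psi/m_l$, the Cauchy–Schwarz inequality gives

$$\psi\otimes\psi\le\Big(\sum_lm_l^2\Big)\sum_l\psi_l\otimes\psi_l.$$

Taken over all $j$, $\psi$ and $l$, the $\psi_l$ form a thin family. Thus $\sum v_{jQ}\otimes w_{jQ}$ is dominated, and so is $I-A$.

Thirdly, cut all of $\mathcal X$ into groups $G$ and put $H_0=\sum_G1_G\otimes1_G$. This operator is tame and $0\le H_0\le2I$. The operator $A(I+H_0)A'-I$ is dominated, so

$$A(I+H_0)A'\le I+H$$

for some tame nonnegative-definite $H$. Equivalently, $(I+H)^{-1/2}A(I+H_0)^{1/2}$ has operator norm at most 1, and therefore $A'(I+H)^{-1}A\le(I+H_0)^{-1}$.

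Choose a positive integer $r$ with $\|H\|\le r\lesssim1$, and define

$$Z=(I-H/r)^r,\qquad S=I-A'ZA.$$

Since $0\le Z\le e^{-H}\le(I+H)^{-1}$, we have

$$I\ge S\ge I-(I+H_0)^{-1}\ge H_0/3.$$

This proves (iii), because the kernel of $H_0$ is nonnegative and equals 1 on the diagonal. The operator $I-Z$ is tame and dominated. Hence $S$ is dominated, and testing on the indicator of a point gives (ii). Part (i) follows from $I-S=A'ZM(I-W)$ and (A11).

To make $S$ positive definite, replace it by $S+\varepsilon(I-S)$ with $0<\varepsilon\le\min_x\nu\{x\}$. This preserves $S\le I$ and (i)–(iii). □

*Proof of Theorem 1.* The B-splines are nonnegative and sum to 1, and at most $(p+1)^d$ of them are nonzero at any point. Choose distinct $\zeta_\kappa\in[0,1]^d$ with $B_\kappa(\zeta_\kappa)>0$. By (9),

$$|f(x)-f(\zeta_\kappa)|\lesssim N^{-1/2}\|f\|\qquad\text{if }B_\kappa(x)>0. \tag{A12}$$

Define the binned design

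$$\tilde\mu=\sum_{\kappa=1}^qn_\kappa\delta_{\zeta_\kappa},\qquad n_\kappa=\int B_\kappa\,d\mu+q^{-1}.$$

It has total mass $N$. Apply Minkowski's inequality under the measure $B_\kappa(x)\,d\mu(x)$ on pairs $(x,\kappa)$. By (A12), and because the added mass is 1, we get $|\,\|f\|_{\tilde\mu}-\|f\|_\mu|\lesssim\|f\|$. Thus $\omega_{\tilde\mu}\asymp\omega$. Put $\omega_\kappa=\omega_{\tilde\mu}(\zeta_\kappa)$. From (A12) and $\omega\ge N^{-1/2}$,

$$\omega_\kappa\asymp\omega(x)\qquad\text{if }B_\kappa(x)>0. \tag{A13}$$

Apply Propositions 1 and 2 to $\tilde\mu$, and define

$$\Gamma_{\kappa\kappa'}=\omega_\kappa S(\zeta_\kappa,\zeta_{\kappa'})\omega_{\kappa'},\qquad\Delta=\mathrm{diag}(n_\kappa),\qquad\Omega=\Gamma^{-1}-X'VX.$$

The matrix $\Gamma$ is positive definite, and $\Gamma\Delta$ is similar to $S$. Hence $\Gamma^{-1}\ge\Delta$. Jensen's inequality gives $X'VX\le\Delta-q^{-1}I$, so $\Omega\ge q^{-1}I$. This is our penalty, and (2) holds. Moreover, $\mathrm{cov}(\hat b)=\Gamma X'VX\Gamma\le\Gamma$, which is the variance bound in (10).

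Proposition 2(ii) gives $\Gamma_{\kappa\kappa}\lesssim\omega_\kappa^2$. By Proposition 2(iii) and the Cauchy–Schwarz inequality,

$$\tfrac13\sum_\kappa B_\kappa(x)^2\omega_\kappa^2\le v(x)\le\Big\{\sum_\kappa B_\kappa(x)\Gamma_{\kappa\kappa}^{1/2}\Big\}^2.$$

Thus $v(x)\asymp\omega(x)^2\lesssim R(x)$, by (A13) and (5).

It remains to bound the bias. Let $\|f\|\le1$ and let $f_\zeta$ be the vector with entries $f(\zeta_\kappa)$. Propositions 1 and 2(i) give

$$|(\Gamma\Delta f_\zeta-f_\zeta)_\kappa|\lesssim\omega_\kappa.$$

Write $E(X'VY)=\Delta f_\zeta+e$. By (A12), $|e_\kappa|\lesssim N^{-1/2}n_\kappa+q^{-1}$, and therefore

$$e'\Gamma e\le\sum_\kappa e_\kappa^2/n_\kappa\lesssim N^{-1}\sum_\kappa n_\kappa+\sum_\kappa q^{-1}=2.$$

It follows that $|(\Gamma e)_\kappa|\le(\Gamma_{\kappa\kappa}\,e'\Gamma e)^{1/2}\lesssim\omega_\kappa$, and so $|E\hat b_\kappa-f(\zeta_\kappa)|\lesssim\omega_\kappa$. Averaging with weights $B_\kappa(x)$ and using (A12), (A13) and (5), we obtain $|E\hat f(x)-f(x)|\lesssim\omega(x)\asymp v(x)^{1/2}$. □

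*Proof of Corollary 1.* Coverage follows from (10) and normality. The lower bound is the two-point argument of Low (1997). If $\|f\|_*\le1-2a$, the distributions under $0$ and $f$ are at total variation distance at most $(1-2a)/2$, by Pinsker's inequality. Under $0$, a valid interval therefore contains both $0$ and $f(x)$ with probability at least $(1-2a)/2$. Its expected length is at least $(1-2a)^2\omega(x)/2$, and $\omega(x)^2\asymp v(x)$. □

For Theorem 2, let $\Gamma_{\mu,\lambda}$ be the reproducing kernel of $\mathcal H$ for the squared norm $\lambda\mathcal J(g)+\|g\|_\mu^2$. The minimizer of (11), evaluated at $x$, gives $y_t$ the weight $\sigma_t^{-2}\Gamma_{\mu,\lambda}(x,x_t)$. Its negative bias is $\ell(f)=f(x)-\langle\Gamma_{\mu,\lambda}(x,\cdot),f\rangle_\mu$. The reproducing property and the Cauchy–Schwarz inequality give

$$\Gamma_{\mu,\lambda}(x,x)=\sup\{g(x)^2:\lambda\mathcal J(g)+\|g\|_\mu^2\le1\},\qquad\ell(g)^2\le\lambda\mathcal J(g)\Gamma_{\mu,\lambda}(x,x)\quad(g\in\mathcal H). \tag{A14}$$

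For the empty design the estimator is taken to be zero.

**Proposition A3.** *Let $d\ge2$ and $\beta>1$. Let $G\subset[0,1]^d$ be a closed cube, and let $\mu_0$ be a design, possibly empty, with no point in $G$. Suppose that $\mathcal H$ is a reproducing kernel Hilbert space with squared norm $\mathcal J(g)+\|g\|_{\mu_0}^2$. Consider the designs $\mu$ formed by adding observations in $G$ to $\mu_0$. There are no constants $C_1$ and $0<\lambda_0\le\lambda_1$ such that every such $\mu$ has a $\lambda\in[\lambda_0,\lambda_1]$ for which the minimizer of (11) has maximum mean squared error at most $C_1\omega_\mu(x)^2$ at all $x$.*

*Proof.* Suppose that such constants exist. In this proof, implied constants may depend on them and on $G$, $\mu_0$ and $\mathcal J$, but not on $\mu$. Put $v_\mu(x)=\Gamma_{\mu,1}(x,x)$. Fix a smooth, compactly supported $\chi$ that equals 1 on $G$ and vanishes on the support of $\mu_0$.

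First we show that

$$v_\mu(x)\asymp\omega_\mu(x)^2\qquad(x\in G). \tag{A15}$$

Add an observation of precision $t$ at $x$, and use the $\lambda$ belonging to the enlarged design. The weight of this observation in the estimate at $x$ is $w=tv/(1+tv)$, where $v=\Gamma_{\mu,\lambda}(x,x)\asymp v_\mu(x)$. The maximum mean squared error $\mathcal R$ at $x$ satisfies

$$\mathcal R\lesssim\min\{\omega_\mu(x)^2,t^{-1}\},\qquad\mathcal R\ge w^2/t,\qquad(1-w)\omega_\mu(x)\le2\mathcal R^{1/2}.$$

For the last inequality, take $\|f\|^2+\|f\|_\mu^2\le1$. The bias is at most $\mathcal R^{1/2}$, and the old observations contribute at most $\mathcal R^{1/2}\|f\|_\mu$ to the mean of the estimate. If $v_\mu(x)=0$, letting $t\to\infty$ would give $\omega_\mu(x)=0$, contrary to (5). We may therefore take $t=1/v_\mu(x)$. Both $w$ and $1-w$ are then bounded away from zero, and (A15) follows.

Secondly, let $g$ be in the unit ball of $\mathcal H$ and let $F\subset G$ have at most $k+3$ points. We claim that $g$ agrees, on $F$ and on the support of $\mu_0$, with some $f$ satisfying $\|f\|\lesssim1$. For empty $F$, interpolate with fixed bump functions.

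Suppose that $f$ has been found for $F$, and that $x\in G$ is to be added. Take $\mu=\mu_0+t\sum_{z\in F}\delta_z$. Since $g-f$ vanishes on this design, (A14), (A15) and the assumed risk bound give

$$|g(x)-f(x)|=|\ell(g)-\ell(f)|\lesssim\omega_\mu(x).$$

Hence there is an $f_t$ with $f_t(x)=g(x)-f(x)$ and $\|f_t\|+\|f_t\|_\mu\lesssim1$. As $t\to\infty$, a subsequence converges locally uniformly to some $f_\infty$ that vanishes on $F$ and has $\|f_\infty\|\lesssim1$. The function $f+\chi f_\infty$ completes the induction.

Thirdly, put the origin at the centre of $G$. Denote the first two coordinates by $(s,u)$; all points below have their other coordinates zero. For small $r>0$ and a positive integer $M$, let $\varepsilon=r/\{(M+1)(k+2)\}$ and

$$s_{il}=\{(k+2)i+l\}\varepsilon\qquad(1\le i\le M,\ 0\le l\le k+1).$$

Put $a_l=(-1)^l\binom{k+1}{l}$ and $\Delta_i(g)=\sum_la_lg(s_{il},0)$. By the second step, each $\Delta_i$ has norm $\lesssim\varepsilon^\beta$ as a functional on $\mathcal H$. Averaging the squared norm over random signs shows that there are $\xi_i=\pm1$ for which $\sum_i\xi_i\Delta_i$ has norm $\lesssim M^{1/2}\varepsilon^\beta$.

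Let $z_{i0}=(s_{i0},\xi_i\varepsilon^\beta)$ and $z_{il}=(s_{il},0)$ for $l\ge1$. Form $\mu$ by adding to $\mu_0$ observations of precision $t$ at the origin and at every $z_{il}$. Let $x=(0,r)$ and $\alpha'=\min(\beta-1,1)$. Apply the second step to the four points $0$, $x$, $z_{i0}$ and $(s_{i0},0)$, and use the mean value theorem. Uniformly in $i$ and in $g$ in the unit ball of $\mathcal H$,

$$\frac{g(x)-g(0)}r=\xi_i\varepsilon^{-\beta}\Big\{\sum_la_lg(z_{il})-\Delta_i(g)\Big\}+O(r^{\alpha'}).$$

If $\mathcal J(g)+\|g\|_\mu^2\le1$, then $|g|\le t^{-1/2}$ at the new design points. Averaging over $i$ gives

$$\limsup_{t\to\infty}v_\mu(x)^{1/2}\lesssim r(M^{-1/2}+r^{\alpha'}).$$

On the other hand, let $\gamma(s)=\sum_i\xi_i\varepsilon^\beta\theta_1\{(s-s_{i0})/\varepsilon\}$, where $\theta_1$ is a univariate version of $\theta$. The terms have disjoint supports, so $\|\gamma\|\lesssim1$. The function $\chi\cdot\{u-\gamma(s)\}$ has Hölder norm $\lesssim1$, vanishes on the whole design and equals $r$ at $x$. Thus $\omega_\mu(x)\gtrsim r$ for every $t$. For large $M$ and small $r$, this contradicts (A15). □

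*Proof of Theorem 2.* Recall that $R(x)\lesssim\omega_\mu(x)^2$ for every design.

Suppose that (i) fails. Then, for infinitely many $K$, some $\Omega_K$ has inefficiency at most $C$ on all designs satisfying (9). The estimator is the posterior mean for the covariance kernel $\Sigma_K(x,z)=B(x)'\Omega_K^{-1}B(z)$. Any given design satisfies (9) for all large $K$.

Take a single observation at $x$ with precision $t=1/(8C)$. Since $R(x)\le1$, its weight $w=t\Sigma_K(x,x)/\{1+t\Sigma_K(x,x)\}$ satisfies $w^2/t\le C$. Hence $w<1/2$ and $\Sigma_K(x,x)\le8C$. By Tychonoff's theorem, a subnet of the $\Sigma_K$ converges pointwise to a covariance kernel $\Sigma$.

For each design and each $x$, the weights of the posterior mean are continuous functions of finitely many values of the kernel. The posterior mean for $\Sigma$ therefore has inefficiency at most $C$ on every design. This contradicts Proposition A3, with $\mu_0=0$, $\lambda_0=\lambda_1=1$ and $\mathcal J$ the squared norm of the reproducing kernel Hilbert space of $\Sigma$.

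Suppose that (ii) fails. Then every design containing $\mathcal X_0$ has a $\lambda$ giving maximum mean squared error at most $C_1\omega_\mu(x)^2$ at all $x$. We construct $\mu_0$ so that this $\lambda$ is confined to a compact subinterval of $(0,\infty)$.

Choose a closed cube $G$ disjoint from $\mathcal X_0$, and distinct points $a$, $a'$ and $b$ outside both sets, with $a'$ close to $a$. Put

$$\mu_0=\delta_a+t_1\delta_b+t_2\sum_{z\in\mathcal X_0\cup\{a'\}}\delta_z.$$

Let $\mu$ be formed by adding observations in $G$, and let $\lambda$ be its parameter.

Fix $g_b\in\mathcal F$ with $g_b(b)>0$ that vanishes on $G\cup\mathcal X_0$ and on a neighbourhood of $a$, to which $a'$ will be confined. Its bias at $b$ has absolute value $g_b(b)\{1-t_1\Gamma_{\mu,\lambda}(b,b)\}$, which is at most $(C_1/t_1)^{1/2}$. For large $t_1$, this forces $t_1\Gamma_{\mu,\lambda}(b,b)\ge1/2$. By (A14), $\Gamma_{\mu,\lambda}(b,b)\le C_2/\min(\lambda,t_2)$, where $C_2$ depends only on $\mathcal J$, $\mathcal X_0$ and $b$. Taking $t_2>2C_2t_1$ gives $\lambda\le2C_2t_1$.

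Next, $\omega_\mu(a)\le t_2^{-1/2}+d|a-a'|$. Increase $t_2$ and move $a'$ towards $a$ until $C_1\omega_\mu(a)^2\le1/4$. The variance at $a$ is at least $\Gamma_{\mu,\lambda}(a,a)^2$, so $\Gamma_{\mu,\lambda}(a,a)\le1/2$. Fix a smooth $g_a$ that equals 1 at $a$ and vanishes on $G$ and at the other points of $\mu_0$. By (A14), $\Gamma_{\mu,\lambda}(a,a)\ge\{1+\lambda\mathcal J(g_a)\}^{-1}$, and so $\lambda\mathcal J(g_a)\ge1$.

Neither bound on $\lambda$ depends on the observations in $G$. This contradicts Proposition A3. □

*Proof of Theorem 3.* Index the responses as the points are indexed. By Taylor's theorem, the estimator $y_0+\delta^{-3}\{y_1-(y_++y_-)/2\}$ has mean

$$f(0,0)+\delta^2\partial_2f(\delta,\delta^2)+O(\delta^3)=f(x)+O(\delta^3),$$

uniformly over $\mathcal F$. Its variance is $O(\delta^6)$, so $R(x)\lesssim\delta^6$.

A local linear estimator has the form $\sum_iw_iy_i$ and reproduces affine functions. Moreover, $w_i=k_iP(z_i)$, where the $k_i\ge0$ are the kernel weights and $P$ is affine. With $M=w_++w_-+w_1$, the reproduction equations give

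$$w_0=1-M,\qquad w_1=(1-M)\delta^{-3},\qquad w_+-w_-=-M\delta^{-2}.$$

If $|M|\le1/2$, then $w_0,w_1>0$ and $2w_\pm=M-w_1\mp M\delta^{-2}<0$. In that case $P$ is positive on the segment from $z_0$ to $z_1$ and negative on the segment from $z_-$ to $z_+$. This is impossible, because the segments meet at $(\delta/(1+\delta^3),\delta^2)$. Hence $|M|>1/2$.

A fixed positive multiple of $f(s,u)=s^2$ agrees on the unit square with a member of $\mathcal F$. For this $f$ the bias at $x$ is $-M\delta^2(1-\delta-\delta^4)-\delta^3$, whose absolute value is at least $\delta^2/4$. □
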